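\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bq}{\mathbf{q}}
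\newcommand{\be}{\mathbf{e}}
\newcommand{\Th}{\bm{\Theta}}
\newcommand{\tht}{\bm{\theta}}
\newcommand{\De}{\bm{\Delta}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}

\title{Local Updates Turn FedRep into Nash Bargaining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated clients save communication by taking many gradient steps between rounds, and the resulting client drift is usually treated as an error. FedRep, which learns a shared representation with personal heads, is run with many such steps on the representation but was analyzed with one. We ask what the extra steps do when no $k$-dimensional representation fits every client. In the linear setting there is an exact answer: they change the objective from the average loss to the \emph{Nash social welfare}. For heads with $S$ outputs, FedRep with converged local training is gradient ascent on a sum of log-determinants. Each of its stable fixed points is proportionally fair within a factor $k/(k-S-1)$, and no method can guarantee a smaller factor. For scalar heads fitted on $m$ Gaussian samples we find the objective in closed form. It favors well-served clients when $m<2k-1$, is exactly the average $R^2$ when $m=2k-1$, and favors poorly served clients when $m>2k-1$. Finally, we prove that the sampled algorithm reaches an approximately proportionally fair representation in polynomially many rounds, from any initialization and with no assumption relating the clients' regressors.
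\end{abstract}

\section{Introduction}

A common way to personalize federated models is to share a low-dimensional representation and let each client keep its own head. The FedRep algorithm of Collins, Hassani, Mokhtari and Shakkottai \citep{collins21} trains such models by alternation. A client fits its head, improves its copy of the representation, and sends that copy to the server to be averaged.

However, the algorithm that is analyzed in \citep{collins21} differs from the one that is run. The analysis takes one local step on the representation and assumes that all regressors lie in one $k$-dimensional subspace. The experiments take up to five local epochs, on data for which no such subspace is known. If the subspace exists, the clients agree on the best representation. If it does not, they compete for $k$ dimensions, and the way they train locally may decide who gets them. This leads to the question:
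\begin{quote}
``\textit{When the representation is too small for everyone, what objective do FedRep's local updates optimize, and which clients do they serve?}''
\end{quote}
The answer comes from a simple effect. A client that the current representation serves badly has a small head. To fit its data through that head, it must move the representation a long way. Averaging therefore gives it a large weight, and this weight turns out to be the reciprocal of its utility. That is the weighting of the Nash bargaining solution \citep{nash50}.

\medskip\noindent\textbf{Main Contributions.} We study the linear model of \citep{collins21} with the shared-subspace assumption removed.
\begin{itemize}
\item[(i)] \textbf{The objective behind the drift.} For every number of local steps and every number $S$ of outputs per client, FedRep is exactly gradient ascent on an explicit welfare function (Theorem~\ref{thm:obj}). One step gives PCA, and infinitely many give a determinantal Nash welfare. Every stable fixed point satisfies a global fairness bound whose constant is optimal (Theorem~\ref{thm:stable}, Proposition~\ref{prop:lower}).
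\item[(ii)] \textbf{A transition in the batch size.} With scalar heads fitted on $m$ samples, the expected update is still a gradient. The welfare function changes from convex to concave in the utilities at exactly $m=2k-1$ (Theorem~\ref{thm:batch}).
\item[(iii)] \textbf{Convergence from any start.} The sampled algorithm attains the fairness bound, up to a utility floor of about $k/m$, in a number of rounds that is polynomial and does not depend on the size of the population (Theorem~\ref{thm:main}). It needs no spectral initialization, injected noise or reweighting by the server.
\end{itemize}

\noindent\textbf{Benefits of Local Updates.} For scalar heads and converged local training, the stable fixed points have the following properties.

\emph{(I) No group is shut out.} Suppose that a fraction $\alpha$ of the clients share an $\ell$-dimensional subspace. Whatever the other clients' data, the group's regressors make angles with the representation whose mean squared tangent is at most $\ell/(\alpha(k-2))$. With one local step, all but $k$ clients can be orthogonal to the representation.

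\emph{(II) The average client loses little.} The average relative error is at most twice that of the best representation of dimension $k-2$.

\emph{(III) Large labels buy no influence.} Rescaling a client's labels does not change its update.

\subsection{Related Work}

\textbf{Linear representation learning.} The guarantee in \citep{collins21} has been refined for alternating methods \citep{theku21,vaswani23}, and sharp statistical rates are now known \citep{niu24,cai26}. These works assume a shared subspace. So does \citep{collins22}, which shows that local updates let FedAvg find it. The closest work to ours is that of Liu, Shen and Yang \citep{liu24}, who drop the assumption. They observe that averaging locally optimal representations need not recover the PCA subspace, and they add regularizers and a server step to recover it. We determine what the averaging computes instead. For a single scalar client, the converged local update is the greedy step of GROUSE \citep{zhang16}.

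\textbf{Client drift.} Local steps are known to distort the objective, and several methods correct for this \citep{karimireddy20,wang20}. On quadratics the distorted objective is another quadratic \citep{charles21}. In general the averaged update need not be a gradient at all \citep{charles22}. FedRep is a nonconvex case in which it is one.

\textbf{Proportional fairness.} PropFair \citep{zhang22} and CoreFed \citep{chaudhury22} seek proportional fairness \citep{kelly97} by explicitly optimizing a Nash objective. Their global fairness guarantees need convexity. For nonconvex models, \citep{chaudhury22} compares only with nearby models, and the recent guarantee in \citep{fedhv26} is also local. Our bounds compare with every representation. In the centralized setting, \citep{tanti19} introduced Nash-welfare PCA, for utilities linear in the projector, and match its optimum by semidefinite programming with about $\sqrt{2n}$ extra dimensions. Approximation of subspace-volume objectives is studied in \citep{peregudin26}.

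\textbf{Techniques.} Lemma~\ref{lem:fair} sums a Hessian over test directions, a device we take from \citep{mei17}. It is also a continuous form of the swap argument for proportional approval voting \citep{aziz17}. Its case $S=1$ is an elementary statement about fair PCA, which we do not count as a contribution. That sampling noise can escape saddle points is known from \citep{ge15,daneshmand18}, and our potential function is in the spirit of \citep{pemantle90}.

\section{Problem Formulation}

There are $n$ clients. Client $i$ has data $(\mathbf{x},\mathbf{y})\in\R^d\times\R^S$ with finite second moments. A model consists of a shared $\B\in\R^{d\times k}$ and a head $\W\in\R^{k\times S}$, where $S\le k<d$.

\begin{assumption}[Isotropic design]\label{ass:iso}
For every client, $\E[\mathbf{x}\mathbf{x}^\top]=\I_d$, and $\Th_i:=\E[\mathbf{x}\mathbf{y}^\top]$ has rank $S$.
\end{assumption}

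This assumption is in force throughout. The matrices $\Th_i$ are otherwise arbitrary. The loss is
\[
f_i(\W,\B)=\tfrac12\E\|\mathbf{y}-\W^\top\B^\top\mathbf{x}\|^2=\tfrac12\|\Th_i-\B\W\|_F^2+\text{const}.
\]
Let $\B$ have orthonormal columns and let $\bP=\B\B^\top$. The best head is $\B^\top\Th_i$, and its predictions have second moment
\[
\U_i(\bP):=\Th_i^\top\bP\Th_i .
\]
We call this the \emph{utility} of client $i$. When $S=1$ we write $\tht_i$ and $u_i(\bP)=\|\bP\tht_i\|^2$.

\medskip\noindent\textbf{Welfare and Fairness.} A \emph{weight} is a positive function $p$ on an interval containing the eigenvalues of the utilities. If $\psi'=p$, its \emph{welfare} is
\begin{equation}\label{eq:F}
F(\bP)=\frac1{2n}\sum_{i=1}^n\tr\psi(\U_i(\bP)).
\end{equation}
A constant weight gives the average-loss objective of \citep{collins21}, up to an affine change. The weight $1/u$ gives the Nash welfare $\frac1{2n}\sum_i\log\det\U_i(\bP)$.

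\begin{definition}\label{def:adm}
Let $\delta\ge0$. A $C^1$ weight $p$ is \emph{$\delta$-admissible} if $p$ is nonincreasing, $up(u)$ is nondecreasing, and $1/(u+\delta)\le p(u)\le1/u$.
\end{definition}

\begin{definition}\label{def:prop}
Let $k\ge S+2$. A rank-$k$ projector $\bP$ is \emph{$(\delta,\epsilon)$-proportional} if the following hold for every $\ell$. First, every rank-$\ell$ projector $\Q$ satisfies
\begin{equation}\label{eq:gain}
\frac1{nS}\sum_{i=1}^n\tr\big[(\U_i(\bP)+\delta\I)^{-1}\U_i(\Q)\big]\le(1+\epsilon)\max\Big\{1,\frac{\ell}{k-S-1}\Big\}.
\end{equation}
Second, every nonempty group $\cC\subseteq[n]$ whose matrices $\Th_i$ have all their columns in one $\ell$-dimensional subspace satisfies
\begin{equation}\label{eq:group}
\frac1{|\cC|S}\sum_{i\in\cC}\tr\big[(\U_i(\bP)+\delta\I)^{-1}\U_i(\I-\bP)\big]\le(1+\epsilon)\,\frac{n}{|\cC|}\cdot\frac{\ell}{k-S-1}.
\end{equation}
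\end{definition}

Take $\delta=\epsilon=0$. The left side of \eqref{eq:gain} is the average factor by which utilities would grow if $\Q$ replaced $\bP$. With $\ell=k$, the inequality is proportional fairness within the factor $k/(k-S-1)$. With $\ell=k-S-1$ and the AM--GM inequality, it says that $\bP$ has at least the Nash welfare of every representation with $S+1$ fewer dimensions. The left side of \eqref{eq:group} is the mean squared tangent of the principal angles between the clients' column spaces and the representation.

\subsection{Comparison with the Average Loss}

Let $S=1$, $n=d$ and $\tht_i=c_i\be_i$ with $c_1>\dots>c_n>0$. The average loss is minimized by the span of $\be_1,\dots,\be_k$. The other $n-k$ clients get zero utility, however close the $c_i$ are. The Nash welfare is $\frac1{2n}\sum_i\log\bP_{ii}$ plus a constant. It is maximized by projectors with constant diagonal, which explain a fraction $k/n$ of every client's signal. By \eqref{eq:group} with $|\cC|=1$, any $(0,0)$-proportional representation explains at least $(k-2)/(n+k-2)$ of it.

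\section{FedRep with Many Local Updates}

We follow Algorithm~2 of \citep{collins21}, but allow $\tau$ steps on the representation, as their Algorithm~1 does. Round $t$ starts from a matrix $\B^t$ with orthonormal columns, and $\bP^t=\B^t\B^{t\top}$.

\medskip\noindent\textbf{Client Update.} Each client $i$ in a set $\mathcal{I}^t$ minimizes its loss over the head. It then freezes the head and takes $\tau$ gradient steps of size $\eta$ on the representation, from $\B^t$ to $\B_i^t$. We write $\tau=\infty$ for training to convergence.

\medskip\noindent\textbf{Server Update.} The server orthonormalizes
\begin{equation}\label{eq:server}
\B^t+\frac{\gamma}{|\mathcal{I}^t|}\sum_{i\in\mathcal{I}^t}(\B_i^t-\B^t)
\end{equation}
by a QR factorization to obtain $\B^{t+1}$. The server step size $\gamma=1$ is the plain averaging of \citep{collins21}.

\medskip We analyze two versions. In \emph{exact FedRep}, all clients take part, they use the losses $f_i$, and $\eta\max_i\|\Th_i\|_2^2\le1$. A round is then a map $\bP^{t+1}=\Phi(\bP^t)$. For $\tau=\infty$ we restrict $\Phi$ to the open set where every $\U_i(\bP)$ is invertible. A fixed point is \emph{stable} if the differential of $\Phi$ there has spectral radius at most one.

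In \emph{sampled FedRep}, $\mathcal{I}^t$ is a uniformly random set of $rn$ clients and $\tau=\infty$. A client fits its head $\hat\w$ by least squares on $m$ fresh samples. It trains the representation on $m'\le d/2$ further fresh samples $(\X',\mathbf{y}')$. For any convergent local step size, gradient descent ends at the nearest interpolant,
\begin{equation}\label{eq:sampled}
\B_i^t=\B^t+\X'^{\dagger}(\mathbf{y}'-\X'\B^t\hat\w)\,\frac{\hat\w^\top}{\|\hat\w\|^2},
\end{equation}
where $\dagger$ denotes the pseudoinverse. For this version we use a Gaussian model.

\begin{assumption}[Gaussian samples]\label{ass:gauss}
$S=1$, $\mathbf{x}\sim\mathcal{N}(\mathbf{0},\I_d)$, and $y=\tht_i^\top\mathbf{x}+\sigma_i\xi$ with $\sigma_i\ge0$ and an independent $\xi\sim\mathcal{N}(0,1)$.
\end{assumption}

Rescaling a client's labels leaves \eqref{eq:sampled} unchanged. Under Assumption~\ref{ass:gauss} we therefore normalize $\|\tht_i\|^2+\sigma_i^2=1$. Then $u_i(\bP)\in[0,1]$ is the $R^2$ of the client's best head.

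\section{Linear Representation without a Shared Subspace}

\subsection{Exact Updates}

Our first result identifies the drift.

\begin{theorem}\label{thm:obj}
Let $F$ be the welfare of the weight
\[
p(u)=\frac{1-(1-\eta u)^\tau}{u}\quad(\tau<\infty),\qquad p(u)=\frac1u\quad(\tau=\infty).
\]
In exact FedRep, the matrix \eqref{eq:server} equals $\B^t+\gamma\,\G(\bP^t)\B^t$, where $\G$ is the gradient of $F$ on the Grassmannian. The weight $p$ is $\delta$-admissible with $\delta=1/(\eta\tau)$.
\end{theorem}

The welfare is not concave on the Grassmannian, and we do not claim that FedRep finds its global maximum. Stability alone gives a global guarantee.

\begin{theorem}\label{thm:stable}
Consider exact FedRep with $k\ge S+2$ and $\gamma>0$.
\begin{itemize}
\item[(a)] Every stable fixed point is $(1/(\eta\tau),0)$-proportional. If the columns of all the $\Th_i$ span at most $k$ dimensions, every stable fixed point contains them.
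\item[(b)] If $k\ge2S+1$ and $\gamma\le1$, every local maximizer of $F$ is a stable fixed point. In particular, stable fixed points exist under plain averaging.
\item[(c)] If $\tau<\infty$ and $\gamma$ is small enough, then from almost every start the iterates converge to a stable fixed point.
\end{itemize}
\end{theorem}

Neither the constant $k-S-1$ nor the floor $\delta$ comes from slack in the proof.

\begin{proposition}\label{prop:lower}
\begin{itemize}
\item[(a)] Let $d\ge k+\ell$. Let $c<\ell/(k-S-1)$ if $k\ge S+2$, and let $c$ be arbitrary otherwise. There are $\delta>0$ and finitely many clients with $\Th_i^\top\Th_i=\I$ such that, for \emph{every} rank-$k$ projector $\bP$, some rank-$\ell$ projector $\Q$ makes the left side of \eqref{eq:gain} exceed $c$.
\item[(b)] Let $S=1$ and let $k$ divide $n-1$. Let $p$ be $\delta$-admissible on $[0,1]$ with $p(0)=1/\delta<(n-1)/k-1$. There are unit vectors $\tht_1,\dots,\tht_n$ for which a strict local maximizer of $F$ gives one client zero utility.
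\end{itemize}
\end{proposition}

\noindent\textbf{How many local steps are needed?} Consider scalar clients with unit regressors, $k\ge3$ and plain averaging. If $\eta\tau>n/(k-2)$, then \eqref{eq:group} shows that no stable fixed point leaves a client with zero utility. If $\eta\tau<(n-1)/k-1$, Proposition~\ref{prop:lower}(b) gives one that does. The threshold is therefore $\eta\tau\approx n/k$.

\medskip\noindent\textbf{The cost of drift.} Let $S=1$ and $\tau=\infty$, so that we may normalize $\|\tht_i\|=1$. Write $\bar u$ for the average utility. Let $\bP$ be stable and let $\Q$ have rank $k-2$. By Cauchy--Schwarz and \eqref{eq:gain}, $\bar u(\Q)\le\frac1n\sum_i\sqrt{u_i(\Q)}\le\sqrt{\bar u(\bP)}$. Hence $1-\bar u(\bP)\le2(1-\bar u(\Q))$, which is benefit (II).

\subsection{Sampled Updates}

The update \eqref{eq:sampled} divides by a noisy head, so it is a biased estimate of the exact update. The bias can be computed.

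\begin{theorem}\label{thm:batch}
Suppose that Assumption~\ref{ass:gauss} holds and $m\ge k\ge3$. Let $F$ be the welfare of the weight
\begin{equation}\label{eq:pm}
p(u)=\frac{m-k+1}{2}\int_0^1(1-s)^{k/2-1}(1-us)^{(m-2k+1)/2}\,ds,
\end{equation}
and let $\G$ be its gradient. Then, in sampled FedRep,
\[
\E\Big[(\I-\bP^t)\frac1{rn}\sum_{i\in\mathcal{I}^t}(\B_i^t-\B^t)\,\Big|\,\B^t\Big]=\frac{m'}{d}\,\G(\bP^t)\B^t .
\]
The weight is strictly increasing if $m<2k-1$, identically one if $m=2k-1$, and strictly decreasing if $m>2k-1$. If $m\ge2k+5$, it is $\delta$-admissible with $\delta=1/p(0)=k/(m-k+1)$.
\end{theorem}

\noindent\textbf{Why $2k-1$?} Let $\bar\w=\B^\top\tht_i$. The proof shows that, for $u_i<1$, the head $\hat\w$ has a multivariate $t$ density proportional to $(1-2\bar\w^\top\w+\|\w\|^2)^{-(m+1)/2}$. Local training replaces the head by its inversion $\hat\w/\|\hat\w\|^2$, a map with Jacobian $\|\w\|^{-2k}$. When $m+1=2k$ the inversion preserves the law of the head, so the reweighting disappears. This is the classical invariance of the conformal Cauchy law \citep{letac86}. With smaller batches the reweighting is reversed, and well-served clients count for more.

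\medskip Our main result follows the sampled algorithm from an arbitrary start.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:gauss} holds, $k\ge3$ and $m\ge2k+5$. Put $\delta=k/(m-k+1)$, and let
\[
0<\gamma\le\min\Big\{1,\frac{\delta d}{8m'}\Big\},\qquad T\ge\frac{rn}{\gamma^2},\qquad\epsilon\in(0,1).
\]
Run sampled FedRep from any $\B^0$, and draw $t$ uniformly from $\{0,\dots,T-1\}$. Then $\bP^t$ is $(\delta,\epsilon)$-proportional with probability at least
\[
1-\Big(\frac{dm}{\epsilon}\Big)^{c}\sqrt{\frac{\gamma}{rn}},
\]
where $c$ is an absolute constant. On this event, every $k$-dimensional representation $\Q$ satisfies
\[
\frac1n\sum_{i=1}^n\frac{u_i(\Q)}{u_i(\bP^t)+\delta}\le(1+\epsilon)\frac{k}{k-2}.
\]
\end{theorem}

\noindent\textbf{Plain averaging and sample sizes.} If $d\ge8m'/\delta$, the theorem covers $\gamma=1$ with polynomially many clients per round. It also covers one client per round with a polynomially small $\gamma$. In both cases the total number of client updates is polynomial in $d$, $m$ and $1/\epsilon$. It does not depend on $n$, on the noise levels, or on any condition number. Each update needs $O(k/\delta)$ samples for the head and as few as one for the representation.

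\section{Discussion}

In linear FedRep, the number of local steps and the batch size choose a social welfare function. Drift correction would remove the reweighting that protects minorities, so it should not be assumed harmless when the representation is too small for the population.

Our results have limits. They use isotropic covariates and the QR step. The finite-sample theorems cover scalar Gaussian clients, with separate batches for the head and the representation. The polynomial in Theorem~\ref{thm:main} is not optimized, and the guarantee is for a random round. We report no experiments. Whether the same reweighting survives in nonlinear networks is open.

\appendix

\section{Proof of Main Results}

\subsection{Preliminaries}

Unmarked norms are Euclidean or Frobenius. A \emph{tangent vector} at a rank-$k$ projector $\bP$ is a $d\times d$ matrix with $\De=(\I-\bP)\De\bP$. It moves $\bP$ in the direction $\De+\De^\top$, and $Df(\bP)[\De]$ denotes the derivative of $f$ in that direction. Let $R_\bP(\De)$ be the projector onto the range of $\bP+\De$. Then
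\begin{equation}\label{eq:retract}
R_\bP(\De)=\bP+\De+\De^\top+\De\De^\top-\De^\top\De+O(\|\De\|^3).
\end{equation}
The point $R_\bP(\De)$ is reached at time one by the geodesic with initial velocity $\arctan\De$, where $\arctan$ acts on singular values \citep{edelman98}. So the gradient $\G$ and the Hessian $\cH$ of $F$ can be read from
\[
F(R_\bP(\De))=F(\bP)+\langle\G,\De\rangle+\tfrac12\langle\De,\cH\De\rangle+o(\|\De\|^2).
\]
Define
\[
\M=\M(\bP):=\frac1n\sum_{i=1}^n\Th_i\,p(\U_i(\bP))\,\Th_i^\top\succeq0 .
\]
The first-order terms of \eqref{eq:F} and \eqref{eq:retract} give
\begin{equation}\label{eq:grad}
\G=(\I-\bP)\M\bP .
\end{equation}

When working at a fixed $\bP$, we rotate the outputs of each client so that $\U_i(\bP)$ is diagonal. Dropping the index $i$, write $\tht_a$ for the columns of $\Th_i$ and $u_a$ for the diagonal entries. The vectors $\bP\tht_a$ are then orthogonal, with squared norms $u_a$. Put $\kappa_{ab}=-(p(u_a)-p(u_b))/(u_a-u_b)$, read as $-p'(u_a)$ when $u_a=u_b$. The corresponding divided difference of $up(u)$ is $p(u_a)-u_b\kappa_{ab}$. For an admissible weight this gives
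\begin{equation}\label{eq:kappa}
\kappa_{ab}\ge0,\qquad u_b\,\kappa_{ab}\le p(u_a).
\end{equation}

\subsection{Auxiliary Lemmas}

\begin{lemma}\label{lem:hess}
For an admissible weight and a tangent vector $\De$,
\begin{equation}\label{eq:hess}
\langle\De,\cH\De\rangle=\tr(\De^\top\M\De)-\tr(\De\M\De^\top)-\frac1n\sum_{i=1}^nC_i(\De),
\end{equation}
where $C_i(\De)=\frac12\sum_{a,b}\kappa_{ab}(\tht_a^\top\De\tht_b+\tht_b^\top\De\tht_a)^2\ge0$. Moreover $\|\bP\M\bP\|_2\le1$, $\tr(\bP\M)\le S$, and
\begin{equation}\label{eq:hbounds}
-\tr(\De^\top\M\De)-\tr(\De\M\De^\top)\le\langle\De,\cH\De\rangle\le\tr(\De^\top\M\De).
\end{equation}
\end{lemma}

\begin{proof}
For diagonal $\U$ and symmetric $\mathbf{V}$, the Daleckii--Krein formula \citep[Theorem V.3.3]{bhatia97} gives
\[
\tr\psi(\U+\mathbf{V})=\tr\psi(\U)+\tr(p(\U)\mathbf{V})-\tfrac12\textstyle\sum_{a,b}\kappa_{ab}\mathbf{V}_{ab}^2+o(\|\mathbf{V}\|^2).
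\]
Substituting \eqref{eq:retract} yields \eqref{eq:hess}. The nonzero eigenvalues of $\bP\Th_ip(\U_i)\Th_i^\top\bP$ are among the $S$ numbers $u_ap(u_a)\le1$. This gives the two bounds on $\bP\M\bP$. Finally, \eqref{eq:kappa} and Bessel's inequality give
\[
C_i(\De)\le2\sum_{a,b}\kappa_{ab}\langle\De^\top\tht_a,\bP\tht_b\rangle^2
\le2\sum_ap(u_a)\sum_{b:\,u_b>0}\frac{\langle\De^\top\tht_a,\bP\tht_b\rangle^2}{u_b}
\le2\sum_ap(u_a)\|\De^\top\tht_a\|^2 .
\]
Hence $0\le\frac1n\sum_iC_i(\De)\le2\tr(\De^\top\M\De)$, and \eqref{eq:hbounds} follows.
\end{proof}

The next lemma turns local information into a comparison with all representations.

\begin{lemma}\label{lem:fair}
Let $p$ be $\delta$-admissible, $k\ge S+2$ and $\varepsilon\ge0$. If $\|\G\|\le\varepsilon$ and $\lambda_{\max}(\cH)\le\varepsilon$ at $\bP$, then $\bP$ is $(\delta,2k\varepsilon)$-proportional.
\end{lemma}

\begin{proof}
Let $\mathbf{b}_1,\dots,\mathbf{b}_k$ be an orthonormal basis of the range of $\bP$ made of eigenvectors of $\bP\M\bP$, with eigenvalues $\mu_j$. Let $\mu_\perp\ge0$ be the maximum of $\bv^\top\M\bv$ over unit $\bv\in\ker\bP$, and fix a maximizer $\bv$. Applying \eqref{eq:hess} to $\De_j=\bv\mathbf{b}_j^\top$ gives
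\[
\mu_\perp-\mu_j\le\varepsilon+\frac1n\sum_iC_i(\De_j).
\]
The right side is nonnegative, so it also bounds $(\mu_\perp-\mu_j)_+$. Put $c_a=\tht_a^\top\bv$. Since $\U_i(\bP)$ is diagonal,
\[
\sum_{j=1}^kC_i(\De_j)=\frac12\sum_{a,b}\kappa_{ab}\big(c_a^2u_b+c_b^2u_a\big)+\sum_a\kappa_{aa}c_a^2u_a\le(S+1)\sum_ap(u_a)c_a^2,
\]
where we used \eqref{eq:kappa}. The average of $\sum_ap(u_a)c_a^2$ over the clients is $\mu_\perp$. Therefore
\begin{equation}\label{eq:swap}
\sum_j(\mu_\perp-\mu_j)_+\le k\varepsilon+(S+1)\mu_\perp,\qquad\text{and so}\qquad\mu_\perp\le\frac{S+k\varepsilon}{k-S-1},
\end{equation}
because $\sum_j\mu_j\le S$.

Write $\M=\M_0+\G+\G^\top$, where $\M_0$ commutes with $\bP$. For a rank-$\ell$ projector $\Q$, the quantity $\tr(\Q(\M_0-\mu_\perp\I))$ is at most the sum of the positive eigenvalues of $\M_0-\mu_\perp\I$. Thus
\begin{align*}
\tr(\Q\M_0)&\le\ell\mu_\perp+\sum_j(\mu_j-\mu_\perp)_+
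=(\ell-k)\mu_\perp+\sum_j\mu_j+\sum_j(\mu_\perp-\mu_j)_+\\
&\le S+k\varepsilon+(\ell-k+S+1)\mu_\perp\le(S+k\varepsilon)\max\Big\{1,\frac{\ell}{k-S-1}\Big\}.
\end{align*}
The positive eigenvalues of $\G+\G^\top$ are the nonzero singular values of $\G$, so $\tr(\Q(\G+\G^\top))\le\sqrt k\,\varepsilon$. Since $p(\U_i)\succeq(\U_i+\delta\I)^{-1}$, the left side of \eqref{eq:gain} is at most $\tr(\Q\M)/S$. This proves \eqref{eq:gain}.

For \eqref{eq:group}, let $V$ be the group's subspace and let $\Q$ project onto $(\I-\bP)V$. Then $\U_i(\Q)=\U_i(\I-\bP)$ for $i\in\cC$. The sum in \eqref{eq:group} is therefore at most $n\tr(\Q\M)\le n\ell\mu_\perp$. Now apply \eqref{eq:swap}.
\end{proof}

The remaining lemmas concern sampled FedRep, and Assumption~\ref{ass:gauss} is in force. We condition on $\B^t=\B$ and write $\D_i=\B_i^t-\B$. Put $\nu=m-k+1$, and for $j\ge1$ define
\[
p_j(u)=\frac\nu2\int_0^1(1-s)^{j/2-1}(1-us)^{(\nu-j)/2}\,ds .
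\]
Thus $p_k$ is the weight \eqref{eq:pm}, and $p_j(1)=1$.

\begin{lemma}\label{lem:head}
Let $m\ge k\ge3$, $\bar\w=\B^\top\tht_i$ and $u=\|\bar\w\|^2$. Then $\hat\w$ has the law of $\bar\w+\sqrt{(1-u)/\chi}\;\bm\zeta$, where $\bm\zeta\sim\mathcal{N}(\mathbf{0},\I_k)$ and $\chi$ is an independent chi-squared variable with $\nu$ degrees of freedom. Moreover,
\[
\E\frac1{\|\hat\w\|^2}=p_{k-2}(u),\quad
\E\frac{\hat\w}{\|\hat\w\|^2}=p_k(u)\bar\w,\quad
\E\frac{\hat\w\hat\w^\top}{\|\hat\w\|^2}=p_{k+2}(u)\bar\w\bar\w^\top+\frac{1-up_{k+2}(u)}k\I_k .
\]
\end{lemma}

\begin{proof}
The features of the head batch form a standard Gaussian matrix $\mathbf{A}\in\R^{m\times k}$. The labels are $\mathbf{A}\bar\w+\sqrt{1-u}\,\mathbf{z}$, with $\mathbf{z}$ standard Gaussian and independent of $\mathbf{A}$. So $\hat\w=\bar\w+\sqrt{1-u}\,\mathbf{A}^\dagger\mathbf{z}$. The law of $\mathbf{A}^\dagger\mathbf{z}$ is rotation invariant, and its squared norm is distributed as $\bm\zeta^\top(\mathbf{A}^\top\mathbf{A})^{-1}\bm\zeta$. The ratio $\|\bm\zeta\|^2/\bm\zeta^\top(\mathbf{A}^\top\mathbf{A})^{-1}\bm\zeta$ is chi-squared with $\nu$ degrees of freedom and independent of $\bm\zeta$ \citep[Theorem 3.2.12]{muirhead82}. This proves the first claim.

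The moment formulas are immediate for $u=1$. For $u<1$, condition on $\chi$ and put $v=(1-u)/\chi$. Use $\|\w\|^{-2}=\int_0^\infty e^{-z\|\w\|^2}dz$ and substitute $x=2zv/(1+2zv)$, so that $dz=dx/(2v(1-x)^2)$. Multiplying the density of $\mathcal{N}(\bar\w,v\I)$ by $e^{-z\|\w\|^2}$ gives $(1-x)^{k/2}e^{-ux/2v}$ times the density of $\mathcal{N}((1-x)\bar\w,(1-x)v\I)$. Set
\[
J_j=\frac1{2v}\int_0^1(1-x)^{j/2-1}e^{-ux/2v}\,dx .
\]
The three conditional moments are then $J_{k-2}$, $J_k\bar\w$, and $J_{k+2}\bar\w\bar\w^\top$ plus a multiple of $\I_k$. The multiple is determined by the fact that the trace is one. Since $\E[\chi e^{-a\chi/2}]=\nu(1+a)^{-\nu/2-1}$,
\[
\E J_j=\frac{\nu}{2(1-u)}\int_0^1(1-x)^{j/2-1}\Big(1+\frac{ux}{1-u}\Big)^{-\nu/2-1}dx .
\]
Now substitute $x=(1-u)s/(1-us)$. Then $1-x=(1-s)/(1-us)$, the bracket equals $1/(1-us)$, and $dx=(1-u)(1-us)^{-2}ds$. This gives $\E J_j=p_j(u)$.
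\end{proof}

\begin{lemma}\label{lem:mean}
Let $m\ge k\ge3$, let $\D=\frac1{rn}\sum_{i\in\mathcal{I}^t}\D_i$, and let $\G$ be \eqref{eq:grad} for the weight $p_k$. Then $\E\D=\frac{m'}d(\G+\N)\B$, where
\[
\N=\frac1n\sum_{i=1}^n\Big[(p_k-p_{k+2})(u_i)\,\bP\tht_i\tht_i^\top\bP-\frac{1-u_ip_{k+2}(u_i)}k\,\bP\Big].
\]
If $m\ge2k-1$, then $\E\|\D-\E\D\|^2\le12m/(rn)$.
\end{lemma}

\begin{proof}
By \eqref{eq:sampled}, $\D_i=\bq\hat\w^\top/\|\hat\w\|^2$, where
\begin{equation}\label{eq:q}
\bq=\X'^\dagger\X'\be+\sigma_i\X'^\dagger\bm\xi',\qquad\be=\tht_i-\B\hat\w,
\end{equation}
and $\bm\xi'$ is the standard Gaussian noise of the second batch. The matrix $\X'^\dagger\X'$ is a uniformly random projector of rank $m'$. Also $\E\|\X'^\dagger\bm\xi'\|^2=m'/(d-m'-1)\le2$. Hence $\E[\bq\mid\hat\w]=\frac{m'}d\be$. Writing $\be=(\I-\bP)\tht_i+\B(\bar\w-\hat\w)$ and applying Lemma~\ref{lem:head} gives the mean.

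Next, $\|\D_i\|\le1+(1+\|\X'^\dagger\bm\xi'\|)/\|\hat\w\|$. So $\E\|\D_i\|^2\le3+9p_{k-2}(u_i)$, which is finite. If $\nu\ge k$, then $p_{k-2}\le\nu/(k-2)\le m$. The clients' data are independent, and sampling without replacement does not increase the variance of an average. The last claim follows.
\end{proof}

\begin{lemma}\label{lem:weight}
If $m\ge2k+5$, then $p_k$ is $\delta$-admissible with $\delta=k/\nu=1/p_k(0)$, and $0\le p_{k+2}\le p_k$. The first three derivatives of $p_k$ and the first two of $p_{k+2}$ are continuous on $[0,1]$ and bounded by $m^4$.
\end{lemma}

\begin{proof}
Here $(\nu-k)/2\ge3$. So $p_k$ is nonincreasing, and the derivative bounds follow by differentiating under the integral. Since $1-s\le1-us$, we have $p_{k+2}\le p_k$. The function
\[
up_k(u)=\frac\nu2\int_0^u(1-x/u)^{k/2-1}(1-x)^{(\nu-k)/2}\,dx
\]
is nondecreasing and equals one at $u=1$. Finally, $1-us\ge(1-s)^u$ gives
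\[
p_k(u)\ge\frac{\nu}{k+u(\nu-k)}\ge\frac1{u+\delta}.\qedhere
\]
\end{proof}

From now on, in statements about Theorem~\ref{thm:main}, we put $\varepsilon=\epsilon/(2k)$. The letter $K$ denotes a quantity of the form $(dm/\epsilon)^c$ with $c$ absolute, which may grow from line to line. The next lemma shows that the algorithm is noisy in every direction at every saddle point.

\begin{lemma}\label{lem:noise}
Let $m\ge2k+5$, and suppose that $\lambda_{\max}(\cH)>\varepsilon$ at $\bP$. Put $\bE=\D-\E\D$. Then for every unit tangent vector $\De$, with probability at least $1/K$,
\[
|\langle\De,\bE\B^\top\rangle|\ge\frac1{K\sqrt{rn}}\qquad\text{and}\qquad\|\bE\|\le\frac K{\sqrt{rn}} .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:hbounds} and $p_k\le1/\delta$, the average of $\|(\I-\bP)\tht_i\|^2$ exceeds $\varepsilon\delta$. Each term is at most one. So at least a fraction $\varepsilon\delta/2$ of the clients have $\|(\I-\bP)\tht_i\|^2\ge\varepsilon\delta/2$. Fix such a client, and note that $1-u_i\ge\varepsilon\delta/2$ as well. In the notation of \eqref{eq:q}, put
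\[
Y_i=\langle\De,\D_i\B^\top\rangle=\mathbf{h}^\top\bq,\qquad\mathbf{h}=\De\B\hat\w/\|\hat\w\|^2 .
\]
We first show that
\begin{equation}\label{eq:single}
\Pr(|Y_i-a|\ge1/K)\ge1/K\qquad\text{for every }a\in\R .
\end{equation}

\emph{The head batch.} The top singular value of $\De\B$ is at least $k^{-1/2}$. Let $\bv$ be a corresponding right singular vector with $\bv^\top\bar\w\ge0$. In the notation of Lemma~\ref{lem:head}, consider the event
\[
\bv^\top\bm\zeta\ge1,\qquad\|\bm\zeta\|^2\le20k,\qquad1\le\chi\le2\nu .
\]
By Markov's inequality for $\|\bm\zeta\|^2$, $\chi$ and $1/\chi$, it has probability at least $(0.15-0.05)(1-\frac12-\frac17)\ge1/30$. On this event, $\|\De\B\hat\w\|$, $\|\hat\w\|$, $\|\hat\w-\bar\w\|$ and $\|\be\|$ all lie in $[1/K,K]$. Let the subscript $\perp$ denote the component orthogonal to $\be$. Since $\bP\mathbf{h}=\mathbf{0}$, we have $|\mathbf{h}^\top\be|\le\|\mathbf{h}\|\,\|(\I-\bP)\be\|$. Therefore
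\[
\|\mathbf{h}_\perp\|\ge\|\mathbf{h}\|\frac{\|\bP\be\|}{\|\be\|}=\|\mathbf{h}\|\frac{\|\hat\w-\bar\w\|}{\|\be\|}\ge\frac1K .
\]

\emph{The representation batch.} Condition on such a head. We have $\|(\X'^\dagger\X'\be)_\perp\|^2=\|\be\|^2x(1-x)$, where $x\sim\mathrm{Beta}(m'/2,(d-m')/2)$. The variable $x(1-x)$ is at most $1/4$ and has mean $\frac{m'(d-m')}{d(d+2)}\ge\frac1{2d}$. So it is at least $1/(4d)$ with probability at least $1/d$. Given $\X'$, the noise term in \eqref{eq:q} is symmetric, so adding it does not shorten the orthogonal component with probability at least $1/2$. Thus $\|\bq_\perp\|\ge1/K$ with probability at least $1/(2d)$.

The law of $\bq$ is invariant under orthogonal maps that fix $\be$. Given $\be^\top\bq$ and $\|\bq_\perp\|$, the variable $Y_i$ is therefore a constant plus $\|\mathbf{h}_\perp\|\|\bq_\perp\|\omega$. Here $\omega$ is a coordinate of a uniform unit vector in $\R^{d-1}$. Since $d\ge4$, its density is at most $\sqrt d$. This proves \eqref{eq:single}.

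\emph{The sum.} Let $Y_i'$ be computed from the same set $\mathcal{I}^t$ with independent data. By \eqref{eq:single}, the number of $i\in\mathcal{I}^t$ with $|Y_i-Y_i'|\ge1/K$ has mean at least $rn/K$. It is at most $rn$, so it is at least $rn/(2K)$ with probability at least $1/(2K)$. Given $\mathcal{I}^t$ and the absolute values $|Y_i-Y_i'|$, the signs are independent and uniform. By the Paley--Zygmund inequality, a sum with such signs is at least half the Euclidean norm of its coefficients, in absolute value, with probability at least $3/16$. Hence $|\sum_i(Y_i-Y_i')|\ge\sqrt{rn}/K$ with probability at least $1/K$.

The sums $\sum_iY_i$ and $\sum_iY_i'$ have the same law. So the same bound holds, with a larger $K$, for the deviation of $\sum_iY_i$ from its mean. That deviation is $rn\langle\De,\bE\B^\top\rangle$. Finally, by Lemma~\ref{lem:mean} and Markov's inequality, requiring $\|\bE\|\le K/\sqrt{rn}$ with a still larger $K$ removes at most half of this probability.
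\end{proof}

\subsection{Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:obj}]
The head is $\W=\B^\top\Th_i$, so $\W^\top\W=\U_i$. A local step from $\tilde\B$ adds $\eta(\Th_i-\tilde\B\W)\W^\top$. It multiplies the residual $\Th_i-\tilde\B\W$ on the right by $\I-\eta\U_i$. The first residual is $(\I-\bP)\Th_i$. Therefore
\[
\B_i-\B=(\I-\bP)\Th_i\Big(\eta\sum_{j<\tau}(\I-\eta\U_i)^j\Big)\Th_i^\top\B=(\I-\bP)\Th_i\,p(\U_i)\,\Th_i^\top\B .
\]
By \eqref{eq:grad}, the average of these updates is $\G\B$.

For finite $\tau$ and $u\in[0,1/\eta]$, the weight $p(u)=\eta\sum_{j<\tau}(1-\eta u)^j$ is nonincreasing. The function $up(u)=1-(1-\eta u)^\tau$ is nondecreasing and at most one. It is at least $u/(u+\delta)$, because $(1-\eta u)^\tau\le1/(1+\eta\tau u)$. The case $\tau=\infty$ is immediate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
By Theorem~\ref{thm:obj}, $\Phi(\bP)=R_\bP(\gamma\G(\bP))$. Its fixed points are the zeros of $\G$, and its differential at a fixed point is $\mathrm{Id}+\gamma\cH$.

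(a) Stability forces $\cH\preceq0$, so Lemma~\ref{lem:fair} applies with $\varepsilon=0$. Now let $V$ be the span of all the columns, and suppose that $\dim V\le k$. Since $p>0$, the range of $\M$ is $V$. Since $\G=\mathbf{0}$, the matrices $\M$ and $\bP$ commute, so $\bP$ preserves $V$ and $V^\perp$. Suppose that the range of $\bP$ does not contain $V$. Then there is a unit vector $\bv\in V\cap\ker\bP$. By counting dimensions, there is also a unit vector $\mathbf{b}\in V^\perp$ in the range of $\bP$. For $\De=\bv\mathbf{b}^\top$, formula \eqref{eq:hess} gives $\langle\De,\cH\De\rangle=\bv^\top\M\bv>0$, a contradiction.

(b) At a local maximizer, $\G=\mathbf{0}$ and $\cH\preceq0$. By \eqref{eq:swap}, $\mu_\perp\le S/(k-S-1)\le1$. By Lemma~\ref{lem:hess}, the eigenvalues of $\cH$ are then at least $-(\mu_\perp+1)\ge-2$. So the spectrum of $\mathrm{Id}+\gamma\cH$ lies in $[-1,1]$. A maximizer exists by compactness; for $\tau=\infty$, note that $F$ tends to $-\infty$ at the boundary of its domain.

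(c) Now $F$ is a polynomial on a compact analytic manifold. For small $\gamma$, the differential of $\Phi$ is invertible everywhere, and $F(\Phi(\bP))\ge F(\bP)+\frac\gamma2\|\G(\bP)\|^2$. So $F(\bP^t)$ increases to a limit $F_\infty$. Put $a_t=F_\infty-F(\bP^t)$. If some $a_t$ is zero, the sequence is eventually constant. Otherwise, the \L{}ojasiewicz gradient inequality on the compact set $\{F=F_\infty\}$ gives $\|\G(\bP^t)\|\ge c_1a_t^\alpha$ for large $t$, with $c_1>0$ and $0<\alpha<1$. Then
\[
a_t^{1-\alpha}-a_{t+1}^{1-\alpha}\ge(1-\alpha)a_t^{-\alpha}(a_t-a_{t+1})\ge\tfrac12(1-\alpha)c_1\gamma\|\G(\bP^t)\|.
\]
The step lengths are thus summable, and $\bP^t$ converges to a fixed point. For a $C^1$ self-map of a manifold with everywhere invertible differential, the starting points that converge to a fixed point of spectral radius greater than one form a null set \citep[Theorem 2]{lee19}.
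\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:batch}]
Apply Lemma~\ref{lem:mean} and note that $(\I-\bP)\N=\mathbf{0}$. The monotonicity of \eqref{eq:pm} is determined by the sign of $m-2k+1$. When that number is zero, $p=\frac k2\int_0^1(1-s)^{k/2-1}ds=1$. The last claim is in Lemma~\ref{lem:weight}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\lambda=\gamma m'/d$ and $\rho=\sqrt{\gamma/(rn)}$. Then $\gamma/d\le\lambda\le\delta/8\le1/8$ and $T\ge1/(\gamma\rho^2)$. By Lemmas~\ref{lem:fair} and~\ref{lem:weight}, it suffices to show that $\|\G\|\le\varepsilon$ and $\lambda_{\max}(\cH)\le\varepsilon$ at $\bP^t$, except with probability $K\rho$. We may assume that $\rho$ is smaller than any fixed $1/K$, since the claim is otherwise trivial. Below, $O(x)$ denotes a term of norm at most $Kx$.

\medskip\noindent\emph{Step 1: smoothness.} The formulas for $F$, $\G$ and $\N$ make sense on the convex set $\{\mathbf{0}\preceq\bP\preceq\I\}$, where $u_i\in[0,1]$. On this set $\|\N\|_2\le1$, by Lemma~\ref{lem:weight} and $\|\bP\tht_i\|^2\le u_i$. Regard $\cH$ as a self-adjoint operator on $\R^{d\times d}$, by evaluating the quadratic form \eqref{eq:hess} at $\pi\De:=(\I-\bP)\De\bP$. Call a function on this set \emph{regular} if it and its first two derivatives are continuous and bounded by $K$. By Lemma~\ref{lem:weight}, $F$, $\G$, $\N$ and $\cH$ are regular.

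Let $f$ be regular. Let $\mathbf{A}\in\R^{d\times k}$ have singular values in $[7/8,K]$, and write $[\mathbf{A}]$ for the projector onto its range. For every $\mathbf{V}\in\R^{d\times k}$,
\begin{equation}\label{eq:taylor}
f([\mathbf{A}+\mathbf{V}])=f([\mathbf{A}])+Df([\mathbf{A}])\big[(\I-[\mathbf{A}])\mathbf{V}\mathbf{A}^\dagger\big]+O(\|\mathbf{V}\|^2).
\end{equation}
For $\|\mathbf{V}\|\le1/2$ this is Taylor's theorem. For larger $\mathbf{V}$, every term is $O(\|\mathbf{V}\|^2)$, even if $\mathbf{A}+\mathbf{V}$ loses rank and QR completes it arbitrarily.

\medskip\noindent\emph{Step 2: the gradient is small on average.} Condition on $\B^t=\B$. By Lemma~\ref{lem:mean}, the next iterate is $\bP^+=[\bar\B+\gamma\bE]$, where $\E\bE=\mathbf{0}$, $\gamma^2\E\|\bE\|^2\le K\gamma\rho^2$, and
\[
\bar\B=(\I+\lambda\N+\lambda\G)\B=(\I+\bar\De)(\I+\lambda\N)\B,\qquad\bar\De:=\lambda\G(\I+\lambda\N)^{-1}.
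\]
Since $\N=\bP\N\bP$, the matrix $\bar\De$ is tangent and $\bar\bP:=[\bar\B]=R_\bP(\bar\De)$. The singular values of $\bar\B$ are at least $7/8$, because $\B^\top\bar\B=\I+\lambda\B^\top\N\B$.

At every projector, $\tr\M\le1/\delta$. So $\|\G\|\le1/\delta$, and by \eqref{eq:hbounds} the spectrum of $\cH$ lies in $[-2/\delta,1/\delta]$. Expand $F$ along the geodesic from $\bP$ to $\bar\bP$, and use $\|\bar\De-\arctan\bar\De\|\le\|\bar\De\|^2$. This gives
\[
F(\bar\bP)-F(\bP)\ge\langle\G,\bar\De\rangle-\frac2\delta\|\bar\De\|^2\ge\Big(\frac7{8\lambda}-\frac1{4\lambda}\Big)\|\bar\De\|^2\ge\frac\lambda3\|\G\|^2 .
\]
By \eqref{eq:taylor}, $\E F(\bP^+)\ge F(\bar\bP)-K\gamma\rho^2$. Sum over the rounds and use $|F|\le K$ to obtain
\begin{equation}\label{eq:avg}
\frac1T\sum_{t<T}\E\|\G(\bP^t)\|^2\le K\Big(\frac1{\gamma T}+\rho^2\Big)\le K\rho^2 .
\end{equation}

\medskip\noindent\emph{Step 3: the unstable part of the gradient.} Define $\cL\De=\De(\I+\lambda\N)^{-1/2}$ and $\tilde\cH=\cL\cH\cL$. The operator $\cL$ is self-adjoint, the spectrum of $\cL^2$ lies in $[8/9,8/7]$, and at projectors $\cL$ commutes with $\pi$. Fix a smooth function $\vartheta:\R\to[0,1]$ that is supported in $[\varepsilon/4,3/\delta]$, equals one on $[\varepsilon/2,2/\delta]$, and has its first four derivatives bounded by $K$. Put
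\[
\Z(\bP)=\vartheta(\tilde\cH)\,\cL\G .
\]
We have $\vartheta(\tilde\cH)=\int\hat\vartheta(\omega)e^{\mathrm{i}\omega\tilde\cH}d\omega$ with $\int(1+\omega^2)|\hat\vartheta(\omega)|\,d\omega\le K$. The $j$-th derivative of $e^{\mathrm{i}\omega\tilde\cH}$ with respect to the self-adjoint operator $\tilde\cH$ has norm at most $|\omega|^j$. Hence $\vartheta(\tilde\cH)$ and $\Z$ are regular.

Differentiating \eqref{eq:grad} along a tangent vector gives
\[
\pi\,D\G[\De]=(\I-\bP)\M\De-\De\M\bP+\frac2n\sum_ip_k'(u_i)(\tht_i^\top\De\tht_i)\,\pi(\tht_i\tht_i^\top)=\cH\De .
\]
Also $\vartheta(\tilde\cH)=\vartheta(\tilde\cH)\pi$, because $\vartheta(0)=0$. By the product rule,
\begin{equation}\label{eq:dz}
D\Z(\bP)[\De]=\vartheta(\tilde\cH)\cL\cH\De+O(\|\G\|\|\De\|).
\end{equation}
Now apply \eqref{eq:taylor} to $\Z$ twice, first with $(\mathbf{A},\mathbf{V})=(\B,\bar\De\B)$ and then with $(\bar\B,\gamma\bE)$. Since $\bar\De=\lambda\cL^2\G$, we obtain
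\begin{equation}\label{eq:zstep}
\Z(\bP^+)=\bar\Z+\Y+O(\gamma\|\G\|^2+\gamma^2\|\bE\|^2),\qquad\bar\Z:=(\mathrm{Id}+\lambda\tilde\cH)\Z(\bP),
\end{equation}
where $\Y=\gamma D\Z(\bar\bP)[(\I-\bar\bP)\bE\bar\B^\dagger]$ has mean zero. The matrix $\bar\B$ is within $\|\G\|$ of $(\I+\lambda\N)\B$, whose projector is $\bP$ and whose pseudoinverse is $\B^\top(\I+\lambda\N)^{-1}$. So \eqref{eq:dz} also gives
\begin{equation}\label{eq:y}
\Y=\gamma\,\vartheta(\tilde\cH)\tilde\cH\cL\big((\I-\bP)\bE\B^\top\big)+O(\gamma\|\G\|\|\bE\|).
\end{equation}
Finally, $\Z=\Z(\bP)$ lies in the span of the eigenvectors of $\tilde\cH$ with eigenvalues in $[\varepsilon/4,2/\delta]$. Hence
\begin{equation}\label{eq:grow}
(1+\lambda\varepsilon/4)\|\Z\|\le\|\bar\Z\|\le2\|\Z\| .
\end{equation}

\medskip\noindent\emph{Step 4: few rounds are spent near saddle points.} Let $\varphi(\Z)=\sqrt{\|\Z\|^2+\rho^2}$, which is convex and $1$-Lipschitz. Put
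\[
\beta(\Y)=\varphi(\bar\Z+\Y)-\varphi(\bar\Z)-\langle\nabla\varphi(\bar\Z),\Y\rangle\ge0 .
\]
By \eqref{eq:zstep} and $\E\Y=\mathbf{0}$,
\begin{equation}\label{eq:drift}
\E\varphi(\Z(\bP^+))-\varphi(\Z)\ge\Gamma-K\gamma(\|\G\|^2+\rho^2),\qquad\Gamma:=\big(\varphi(\bar\Z)-\varphi(\Z)\big)+\E\beta(\Y).
\end{equation}
Both terms of $\Gamma$ are always nonnegative. Call $\bP$ a \emph{saddle} if $\|\G\|\le\sqrt\rho$ and $\lambda_{\max}(\cH)>\varepsilon$. We claim that $\Gamma\ge\gamma\rho/K$ at every saddle.

If $\|\Z\|\ge\rho$, then \eqref{eq:grow} gives $\varphi(\bar\Z)-\varphi(\Z)\ge\lambda\varepsilon\rho/(4\sqrt2)$, and the claim holds.

If $\|\Z\|<\rho$, then $\|\bar\Z\|\le2\rho$. On the ball of radius $3\rho$, the Hessian of $\varphi$ is at least $\rho^2/\varphi^3\ge1/(32\rho)$. Also, $\beta$ is nondecreasing along rays from the origin. Therefore
\[
\beta(\Y)\ge\frac{\min\{\|\Y\|^2,\rho^2\}}{64\rho}.
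\]
Let $\De_0$ be a top unit eigenvector of $\tilde\cH$. Its eigenvalue lies in $[\varepsilon/2,2/\delta]$, where $\vartheta=1$. The vector $\cL\De_0$ is tangent and has norm at least $1/2$. Apply Lemma~\ref{lem:noise} to its normalization and use \eqref{eq:y}. With probability at least $1/K$,
\[
\|\Y\|\ge|\langle\De_0,\Y\rangle|\ge\frac\gamma{\sqrt{rn}}\Big(\frac1K-K\sqrt\rho\Big)\ge\frac{\gamma}{2K\sqrt{rn}},
\]
since $\rho$ is small. We have $\gamma^2/(rn)=\gamma\rho^2\le\rho^2$. So $\E\beta(\Y)\ge\gamma\rho/K$, which proves the claim.

Sum \eqref{eq:drift} over the rounds, and use $0\le\varphi(\Z)\le K$ and \eqref{eq:avg}. For uniformly random $t$,
\[
\frac{\gamma\rho}K\Pr(\bP^t\text{ is a saddle})\le\frac KT+K\gamma\rho^2\le K\gamma\rho^2 .
\]
So $\bP^t$ is a saddle with probability at most $K\rho$. By \eqref{eq:avg} and Markov's inequality, $\|\G(\bP^t)\|>\sqrt\rho$ with probability at most $K\rho$. Outside these two events, $\|\G\|\le\sqrt\rho\le\varepsilon$ and $\lambda_{\max}(\cH)\le\varepsilon$.
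\end{proof}

\subsection{Lower Bounds}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
(a) Let $\Th=\mathbf{A}(\mathbf{A}^\top\mathbf{A})^{-1/2}$ with $\mathbf{A}\in\R^{d\times S}$ standard Gaussian. Take projectors $\bP$ and $\Q$ of ranks $k$ and $\ell$ with $\bP\Q=\mathbf{0}$. Then
\[
\tr\big[(\Th^\top\bP\Th)^{-1}\Th^\top\Q\Th\big]=\tr\big[(\mathbf{A}^\top\bP\mathbf{A})^{-1}\mathbf{A}^\top\Q\mathbf{A}\big].
\]
The two matrices on the right are independent Wishart matrices with $k$ and $\ell$ degrees of freedom. Each diagonal entry of $(\mathbf{A}^\top\bP\mathbf{A})^{-1}$ is the reciprocal of a chi-squared variable with $k-S+1$ degrees of freedom. So the mean is $S\ell/(k-S-1)$ if $k\ge S+2$, and is infinite otherwise. By monotone convergence, the mean of $\tr[(\Th^\top\bP\Th+\delta\I)^{-1}\Th^\top\Q\Th]$ exceeds $cS$ for some $\delta>0$. By rotation invariance, this mean is the same for all such pairs $(\bP,\Q)$.

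The integrand is bounded and continuous, and the set of pairs is compact. By the uniform law of large numbers, a large enough sample $\Th_1,\dots,\Th_n$ has empirical mean above $cS$ for all pairs at once. Every $\bP$ belongs to such a pair, because $d\ge k+\ell$.

(b) Place $(n-1)/k$ clients at each of the basis vectors $\be_1,\dots,\be_k$, and one client at $\be_{k+1}$. Let $\bP$ project onto the first $k$ coordinates, so that the last client has zero utility. Then $\G=\mathbf{0}$ and every $C_i$ vanishes. By \eqref{eq:hess},
\[
\langle\De,\cH\De\rangle=\frac{p(0)}n\|\De^\top\be_{k+1}\|^2-\frac{(n-1)p(1)}{nk}\|\De\|^2 .
\]
This form is negative definite, because $p(0)/p(1)\le1+1/\delta<(n-1)/k$.
\end{proof}

\end{document}
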